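# Horizon-Independent Dual Bounds in Linear Model Predictive Control: A Dichotomy and Its Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iteration bound of the accelerated dual gradient-projection algorithm (GPAD) for linear model predictive control rests on a bound on the Lagrange multipliers, computed for one prediction horizon at a time. This paper asks whether one bound can serve all horizons. We consider regulation problems with rational data, stabilizable dynamics, positive definite weights, Riccati terminal cost, and bounded polyhedral state-input constraints with the origin in their interior. We prove that: 1) the tightest bound over the feasible set is either eventually constant or exponential in the horizon; 2) the first case holds exactly when the $O(1/\nu^2)$ feasibility rate of cold-started GPAD has a horizon-independent constant; and 3) no algorithm can distinguish the two cases, even with four states and four inputs. For one fixed problem with nine states, nine inputs and no terminal constraint, boundedness of the multipliers at a given rational initial state is also undecidable. The same construction shows that null-controllability of a given state under convex polyhedral state-input constraints is undecidable.**

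***Index Terms*—Complexity certification, invariant sets, predictive control for linear systems, undecidability.**

## I. Introduction

MODEL predictive control (MPC) can be used under hard real-time requirements only if the effort of solving its quadratic program (QP) is bounded in advance. For the GPAD algorithm of Patrinos and Bemporad [1], such a bound is determined by: 1) the required accuracy; 2) the norm of the dual Hessian; and 3) a *uniform dual bound* (UDB), that is, a bound on the minimum-norm multiplier over the initial states of interest. Related certificates appear in [2]–[4]. A distinctive feature of [1] is a UDB valid on the entire feasible set, boundary included. It is obtained from a global optimization problem that must be solved again whenever the horizon $N$ changes.

McInerney, Kerrigan and Constantinides [5] bound the Hessian eigenvalues independently of $N$, and remark that no such bound is known for the UDB. Classical results [6], [7] show that constraints are active during a bounded number of stages wherever the infinite-horizon cost is bounded. That cost is bounded on compact subsets of the interior of the maximal control invariant set [8]. These results do not describe the multipliers near the boundary, which is where the worst cases reported in [1] occur.

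In this paper we determine how the tightest UDB depends on $N$ for regulation problems satisfying Assumption 1 below. The logarithm of the minimum-norm multiplier is comparable to the time needed to reach the terminal set, truncated at $N$ (Theorem 6). Bounded multipliers are necessary, as well as sufficient, for GPAD to keep its accelerated rate uniformly in $N$ (Theorem 7). The tightest UDB is either eventually constant or exponential (Theorem 9). Our main results show that *it is undecidable which case occurs*, both on the entire feasible set (Theorem 14) and at a single state (Theorem 15).

Undecidability is well known for saturated and piecewise affine systems [9], whose transition relations are nonconvex. For linear systems, reachability is undecidable when the input set is a finite union of affine subspaces, while for convex polytopic input sets [10] proves hardness relative to open problems on linear recurrences. Convex polyhedral transition relations are studied in program verification as single-path linear-constraint loops, and decidability of their termination is posed as an open problem in [11], [12]. The obstacle to a reduction is that a convex relation admits all mixtures of the intended transitions. We exclude these mixtures by a sequence of affine certificates, using two known ideas. Strong discounting can make prescribed dynamics optimal in a convex problem [13]. Storing a variable together with its square puts configurations in convex position, as in [14], where a nonlinear guard is used. Our constraints are all linear.

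## II. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $A'$ for the transpose, $[z]_+$ for the componentwise positive part, and $\mathbf 1$ for the vector of ones. Convex hull and interior are denoted by $\operatorname{conv}$ and $\operatorname{int}$. A set $\mathcal C$ is symmetric if $\mathcal C=-\mathcal C$. The letter $C$ denotes positive constants that may change between occurrences. They depend on the plant, weights and constraints, but not on the horizon, initial state or iteration counter.

## III. Basic Setup

For $N\ge1$ and $p\in\mathbb R^{n_x}$, consider

$$
\begin{aligned}
V_N^\star(p)=\min\quad&\tfrac12\sum_{k=0}^{N-1}(x_k'Qx_k+u_k'Ru_k)+\tfrac12x_N'Px_N&&\text{(1a)}\\
\text{s.t.}\quad&x_0=p,\quad x_{k+1}=Ax_k+Bu_k,\quad 0\le k<N&&\text{(1b)}\\
&Fx_k+Gu_k\le\mathbf 1,\quad 0\le k<N&&\text{(1c)}\\
&F_fx_N\le\mathbf 1.&&\text{(1d)}
\end{aligned}
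$$

The following assumption holds throughout.

*Assumption 1:* The matrices $A,B,Q,R,F,G$ are rational, $(A,B)$ is stabilizable, $Q$ and $R$ are positive definite, and $\mathcal C=\{(x,u)\mid Fx+Gu\le\mathbf 1\}$ is bounded. The matrix $P$ is the stabilizing solution of the algebraic Riccati equation, with gain $K$ and $A_K=A+BK$. Constraint (1d) is either absent or describes

$$
\mathcal X_f=\{x\mid(F+GK)A_K^jx\le\mathbf 1,\ j\ge0\}.
$$

Finitely many of these inequalities define $\mathcal X_f$ [15], and $F_f$ collects them. The set $\mathcal X_f$ is an $A_K$-invariant polytope with the origin in its interior. The two choices for (1d) are the two scenarios of [1, Sec. VII-A2]. Our statements cover both unless one is specified.

Let $z$ collect the states and inputs. Write $V(z)$ for the cost, $z\in\mathcal Z(p)$ for (1b), and $g(z)\le0$ for the inequalities. The dual function is

$$
\Psi(y)=\min_{z\in\mathcal Z(p)}\{V(z)+y'g(z)\}.
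$$

Let $\mathcal P_N$ be the set of $p$ for which (1) is feasible. For $p\in\mathcal P_N$, the maximum of $\Psi$ over $y\ge0$ equals $V_N^\star(p)$. We denote the set of maximizers by $\mathcal Y_N^\star(p)$ and its minimum-norm element by $y_N^\star(p)$. The tightest UDB is

$$
\Delta_N=\sup_{p\in\mathcal P_N}\|y_N^\star(p)\|.
$$

Cold-started GPAD sets $y_{(0)}=y_{(-1)}=0$, $\theta_0=\theta_{-1}=1$, $\bar z_{(-1)}=0$, and iterates

$$
\begin{aligned}
w_{(\nu)}&=y_{(\nu)}+\theta_\nu(\theta_{\nu-1}^{-1}-1)(y_{(\nu)}-y_{(\nu-1)})\\
z_{(\nu)}&=\arg\min_{z\in\mathcal Z(p)}\{V(z)+w_{(\nu)}'g(z)\}\\
y_{(\nu+1)}&=[w_{(\nu)}+g(z_{(\nu)})/L_\Psi]_+\\
\bar z_{(\nu)}&=(1-\theta_\nu)\bar z_{(\nu-1)}+\theta_\nu z_{(\nu)}\\
\theta_{\nu+1}&=\tfrac12\big(\sqrt{\theta_\nu^4+4\theta_\nu^2}-\theta_\nu^2\big),
\end{aligned}
$$

where $L_\Psi=\|\nabla^2\Psi\|$. By [1, Cor. 3, Th. 4 and Eq. (18)], $\Psi(y_{(\nu)})\to V_N^\star(p)$ and

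$$
\|[g(\bar z_{(\nu)})]_+\|_\infty\le\frac{8L_\Psi\|y_N^\star(p)\|}{(\nu+2)^2},
\qquad V(\bar z_{(\nu)})\le\Psi(y_{(\nu+1)}).\tag{2}
$$

The constant $L_\Psi$ is bounded above uniformly in $N$, since $V$ is uniformly strongly convex and each inequality involves one stage. It is bounded away from zero, since the first diagonal block of $-\nabla^2\Psi$ is $G(R+B'PB)^{-1}G'\ne0$. Thus the growth of the iteration bound implied by (2) is determined by $\Delta_N$.

A trajectory of the plant is *admissible* if all its pairs $(x_k,u_k)$ lie in $\mathcal C$. Let $\mathcal A_N$ be the polytope of states that start an admissible trajectory of length $N$. By compactness, $\mathcal A_\infty=\bigcap_N\mathcal A_N$ consists of the states that start an infinite one. It is the maximal control invariant set.

Let $\tau(p)$ be the least length of an admissible trajectory from $p$ to $\mathcal X_f$, with $\tau(p)=\infty$ if none exists. The sets $\mathcal X_N=\{p\mid\tau(p)\le N\}$ are polytopes contained in $\mathcal A_\infty$. We have $\mathcal P_N=\mathcal X_N$ with (1d) and $\mathcal P_N=\mathcal A_N$ without it.

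*Definition 2:* A state $p$ is *trapped* if $p\in\mathcal A_\infty$ and $\tau(p)=\infty$.

Equivalently, infinite admissible trajectories from $p$ exist, but none converges to the origin.

## IV. Growth of the Dual Bound With the Horizon

In this section $p\in\mathcal P_N$ and $t=\min\{N,\tau(p)\}$.

### A. Size of the Minimum-Norm Dual Solution

We begin with a version of the argument of [6], [7].

*Lemma 3:* There are constants $a,\bar a>0$, independent of $N$ and $p$, such that

$$
at\le V_N^\star(p)\le\bar a(t+1).\tag{3}
$$

If an integer $n$ satisfies $\bar a(t+1)/a<n<N$, then $\mathcal Y_N^\star(p)$ consists of the dual solutions of the horizon-$n$ problem without terminal constraint, padded with zeros.

*Proof:* Let $a=\inf\{\frac12x'Qx\mid x\notin\frac12\mathcal X_f\}>0$. The first $t$ states of any feasible trajectory lie outside $\mathcal X_f$, which gives the lower bound. For the upper bound, use any feasible trajectory if $t=N$. Otherwise reach $\mathcal X_f$ in $t$ steps and then apply $u=Kx$. Boundedness of $\mathcal C$ gives (3).

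For $n$ as stated, one of the first $n$ optimal states lies in $\frac12\mathcal X_f$. From there the unconstrained optimal feedback $u=Kx$ satisfies all remaining constraints strictly, so it generates the rest of the optimal trajectory. Every dual solution therefore vanishes from stage $n$ on. On vectors with this support the two dual functions coincide, because the unconstrained cost-to-go is $\frac12x_n'Px_n$. ∎

The next lemma shows that an exponentially small constraint violation removes all but the initial part of the cost. It blends a feasible trajectory with a stabilizing one, a device also used in [8].

*Lemma 4:* There is $\rho>1$, independent of $N$ and $p$, such that for every integer $j\ge0$ some $\tilde z\in\mathcal Z(p)$ satisfies

$$
V(\tilde z)\le C(j+1),\qquad\|[g(\tilde z)]_+\|\le C\rho^{-j}.
$$

*Proof:* Take a feasible trajectory $(x_k,u_k)$. Its states satisfy $\|x_k\|\le\bar x$, with $\bar x$ independent of $N$ and $p$. Let $\kappa$ bound the norms of the rows of $F+GK$ and $F_f$, and put

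$$
\Sigma=\sum_{i\ge0}\|A_K^i\|,\qquad\rho=1+\frac1{\kappa\bar x\Sigma},\qquad\delta_k=\min\{1,\rho^{k-j}\}.
$$

Define $e_0=\delta_0p$ and $e_{k+1}=A_Ke_k+(\delta_{k+1}-\delta_k)x_{k+1}$. Then

$$
\tilde x_k=(1-\delta_k)x_k+e_k,\qquad\tilde u_k=(1-\delta_k)u_k+Ke_k
$$

satisfy (1b). Since $0\le\delta_i-\delta_{i-1}\le(\rho-1)\delta_k$ for $1\le i\le k$,

$$
\|e_k\|\le\bar x\rho^{-j}\|A_K^k\|+\delta_k/\kappa.
$$

Each component of $g(\tilde z)$ at stage $k$, including the terminal stage, is at most $-\delta_k+\kappa\|e_k\|\le\kappa\bar x\rho^{-j}\|A_K^k\|$. Summing over $k$ proves the second claim. The first follows because $\tilde x_k,\tilde u_k$ are uniformly bounded and $\tilde u_k=K\tilde x_k$ for $k\ge j$. ∎

*Lemma 5:* One has $\|y_N^\star(p)\|\le e^{CN}$.

*Proof:* See Appendix A. ∎

*Theorem 6:* There are $c_1,c_2>0$ such that, for all $N\ge1$ and $p\in\mathcal P_N$,

$$
c_1t-c_2\le\ln(1+\|y_N^\star(p)\|)\le c_2(t+1).\tag{4}
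$$

*Proof:* Let $y=y_N^\star(p)$. By (3) and Lemma 4,

$$
at\le\Psi(y)\le V(\tilde z)+y'g(\tilde z)\le C(j+1)+C\rho^{-j}\|y\|.
$$

Choosing $j=\lceil\log_\rho(1+\|y\|)\rceil$ gives the lower bound. For the upper bound, let $n$ be the least integer exceeding $\bar a(t+1)/a$. If $N\le n$, apply Lemma 5. Otherwise use Lemma 3 and apply Lemma 5 at horizon $n$. ∎

### B. Horizon-Independent Convergence Rates

Large multipliers might be thought to affect only the estimate (2). The next theorem shows that they affect the algorithm itself.

*Theorem 7:* For any family $\mathcal F$ of pairs $(N,p)$ with $p\in\mathcal P_N$, the following are equivalent:

1. $\min\{N,\tau(p)\}$ is bounded on $\mathcal F$.
2. $\|y_N^\star(p)\|$ is bounded on $\mathcal F$.
3. For $\alpha=2$ and some $M$, cold-started GPAD satisfies
$$
\|[g(\bar z_{(\nu)})]_+\|_\infty\le M(\nu+2)^{-\alpha}\quad\text{for all }\nu\ge0,\ (N,p)\in\mathcal F.\tag{5}
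$$
4. Inequality (5) holds for some $\alpha>1$ and some $M$.

*Proof:* Equations (4) and (2) give 1) ⇒ 2) ⇒ 3), and 3) ⇒ 4) is immediate. Assume 4), fix $(N,p)\in\mathcal F$, and let $\psi_\nu=\max_{0\le i\le\nu}\Psi(y_{(i)})$.

The proximal gradient inequality [16, Lem. 2.3] gives

$$
\Psi(y_{(i+1)})-\Psi(y_{(i)})\ge\tfrac{L_\Psi}2\big(\|y_{(i+1)}-y_{(i)}\|^2-\|w_{(i)}-y_{(i)}\|^2\big).
$$

Here $\|w_{(i)}-y_{(i)}\|\le\|y_{(i)}-y_{(i-1)}\|$. Summing and using $\Psi(0)\ge0$, we obtain $\frac{L_\Psi}2\|y_{(i)}-y_{(i-1)}\|^2\le\Psi(y_{(i)})$. Consequently,

$$
\|y_{(i)}\|\le C\nu\sqrt{\psi_{2\nu}}\qquad(i\le2\nu,\ \nu\ge1).
$$

Every stage with a violated constraint contributes at least a fixed positive amount to $V$. Hence any $z$ violates at most $CV(z)$ constraints, and (2) and (5) imply

$$
\|[g(\bar z_{(\nu-1)})]_+\|\le CM\nu^{-\alpha}\sqrt{V(\bar z_{(\nu-1)})}\le CM\nu^{-\alpha}\sqrt{\psi_\nu}.
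$$

Insert these estimates in $\Psi(y_{(i)})\le V(\bar z_{(\nu-1)})+y_{(i)}'g(\bar z_{(\nu-1)})$ and maximize over $i\le2\nu$. This yields

$$
\psi_{2\nu}\le\psi_\nu+CM\nu^{1-\alpha}\sqrt{\psi_\nu\psi_{2\nu}}.
$$

Since $\psi_\nu\le\psi_{2\nu}$, it follows that $\psi_{2\nu}\le(1+CM\nu^{1-\alpha})^2\psi_\nu$. The product of these factors over $\nu=1,2,4,\ldots$ is finite. Moreover, $V(z_{(0)})=\frac12p'Pp\le C$, so

$$
\psi_1\le V(z_{(0)})+\|[g(z_{(0)})]_+\|^2/L_\Psi\le C(1+M^2).
$$

Thus $V_N^\star(p)=\lim_\nu\psi_\nu$ is bounded on $\mathcal F$, and (3) gives 1). ∎

### C. Dichotomy on the Entire Feasible Set

The following lemma is close to the stationarity results of [8].

*Lemma 8:* The following are equivalent: a) no state is trapped; b) $\mathcal A_T=\mathcal X_T$ for some $T\ge1$; c) $\mathcal X_T=\mathcal X_{T+1}$ for some $T\ge0$.

*Proof:* See Appendix A. ∎

*Theorem 9:* If no state is trapped, then $\Delta_N$ is finite and constant for all sufficiently large $N$. Otherwise,

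$$
c_1N-c_2\le\ln(1+\Delta_N)\le c_2(N+1)\qquad\text{for all }N\ge1.
$$

On the family of all feasible pairs $(N,p)$, the rate (5) holds with $\alpha=2$ in the first case, and with no $\alpha>1$ in the second.

*Proof:* In the first case, Lemma 8 gives $\mathcal P_N=\mathcal X_T$ for all $N\ge T$, so $t\le T$ for every feasible pair. Fix $n>\bar a(T+1)/a$. By Lemma 3, the dual solution sets for $N>\max\{n,T\}$ differ only by padding with zeros. In the second case, Lemma 8 provides for every $N$ a state with $\tau(p)=N$, and this state lies in $\mathcal P_N$. Theorems 6 and 7 give the remaining claims. ∎

## V. Encoding Programs by Convex Constraints

It remains to determine whether trapped states can be detected. We will use

$$
A=0,\qquad B=Q=R=I,\tag{6}
$$

for which $P=I$ and $K=0$. Admissibility then means $(x_k,x_{k+1})\in\mathcal C$, and $\tau(p)<\infty$ means that $p$ can be steered exactly to the origin.

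*Definition 10:* A *program* consists of a cube $\mathcal D=[-r,r]^d$ with $r\ge1$, a possibly empty *exit* polytope $\mathcal E\subseteq\mathcal D$, and a finite nonempty list of *moves* $(\mathcal G_e,f_e)$. Each *guard* $\mathcal G_e\subseteq\mathcal D$ is a nonempty polytope, and $f_e$ is an affine map with $f_e(\mathcal G_e)\subseteq\mathcal D$. All data are rational.

Write states as $x=(\sigma,\xi)\in\mathbb R\times\mathbb R^d$, and associate with a program the sets

$$
\begin{aligned}
\Gamma_e&=\{((1,\xi),(1,f_e(\xi)))\mid\xi\in\mathcal G_e\}\\
\Gamma_{\mathcal E}&=(\{1\}\times\mathcal E)\times(\{0\}\times\mathcal D)\\
\mathcal B&=(\{0\}\times\mathcal D)\times([-1,1]\times\mathcal D).
\end{aligned}
$$

Its constraint set is

$$
\mathcal C=\operatorname{conv}(\mathcal R\cup(-\mathcal R)\cup\mathcal B),\qquad
\mathcal R=\operatorname{conv}\Big(\Gamma_{\mathcal E}\cup\bigcup_e\Gamma_e\Big).\tag{7}
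$$

This is a symmetric rational polytope. The origin is interior, because $\mathcal B$ is a neighborhood of the origin in a hyperplane and $\pm\mathcal R$ lie on opposite sides of it. Matrices $F,G$ satisfying Assumption 1 can therefore be computed from the program.

The first lemma certifies that mixing a prescribed move with anything else incurs a loss.

*Lemma 11:* Let $\mu\ge1$ and $\gamma>20\mu$. Let $\phi,\phi^+$ be affine functions bounded in absolute value by $\mu$ on $\mathcal D$. Suppose that, for some move $e$:

1. $\phi^+\circ f_e=\gamma\phi$ on $\mathcal G_e$;
2. $\phi\ge1/4$ on $\mathcal E$ and on the guards of all other moves.

Put $\hat\phi(\sigma,\xi)=\phi(\xi)+2\mu(1-\sigma)$, and define $\hat\phi^+$ likewise. Then

$$
\hat\phi^+(u)\le\gamma\hat\phi(x)\qquad\text{for all }(x,u)\in\mathcal C,\tag{8}
$$

with equality only if $(x,u)\in\Gamma_e$.

*Proof:* Equality holds on $\Gamma_e$. On every other set generating (7) we have $\hat\phi(x)\ge1/4$. Indeed, this is condition 2) when $\sigma=1$, while $\hat\phi(x)\ge\mu$ when $\sigma\le0$. Since $\hat\phi^+(u)\le5\mu<\gamma/4$, inequality (8) is strict on those sets. Taking convex combinations proves the claim. ∎

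The second lemma shows that any decrease of $\sigma$ along an infinite admissible trajectory is enough to reach the origin.

*Lemma 12:* If $(\sigma,\xi)\in\mathcal A_\infty$, $0\le\tilde\sigma\le\sigma$ and $\tilde\sigma<1$, then $\tau(\tilde\sigma,\xi)<\infty$.

*Proof:* Every state in $\{0\}\times\mathcal D$ reaches the origin in one step, so assume $\tilde\sigma>0$. Choose an admissible successor $(\sigma^+,\xi^+)\in\mathcal A_\infty$ of $(\sigma,\xi)$. Midpoints between $\mathcal R$ and $-\mathcal R$ lie in $\mathcal B$. The transition is therefore a convex combination of a point of $\mathcal R$, with weight $\sigma$, and a point of $\mathcal B$.

Let $\zeta_1,\zeta_2\in\mathcal D\times\mathcal D$ be the $(\xi,\xi^+)$ parts of these two points, and let $\omega\in[0,1]$ be the $\sigma^+$ entry of the first. Then $\sigma^+\ge\sigma(1+\omega)-1$ and

$$
(\xi,\xi^+)=\tilde\sigma\zeta_1+(1-\tilde\sigma)\zeta_3,\qquad
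\zeta_3=\frac{(\sigma-\tilde\sigma)\zeta_1+(1-\sigma)\zeta_2}{1-\tilde\sigma}\in\mathcal D\times\mathcal D.
$$

Hence $((\tilde\sigma,\xi),(s,\xi^+))\in\mathcal C$ whenever $|s-\tilde\sigma\omega|\le1-\tilde\sigma$. If $s=0$ is allowed, we are done. Otherwise $s=\tilde\sigma(1+\omega)-1$ is allowed and satisfies

$$
0<s\le\sigma^+,\qquad1-s\ge2(1-\tilde\sigma).
$$

We can then repeat the argument at $(s,\xi^+)$. The distance of the first coordinate from $1$ at least doubles each time, so $s=0$ becomes allowed after finitely many steps. ∎

## VI. Undecidability of Horizon-Independent Certification

### A. Certification on the Entire Feasible Set

Hooper [17] proved that it is undecidable whether a deterministic Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts. This theorem was applied to stability questions in [9]. We use the following planar form, due to Kari [18].

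*Lemma 13:* The following problem is undecidable. Given finitely many distinct points $o_i\in(2\mathbb Z)^2$, squares $\mathcal U_i=\{w\mid\|w-o_i\|_\infty\le1/2\}$, and rational affine maps $T_i:\mathbb R^2\to\mathbb R^2$, is there an *infinite orbit*

$$
w_k\in\mathcal U_{i_k},\qquad w_{k+1}=T_{i_k}(w_k),\qquad k\ge0\,?
$$

*Proof:* See Appendix B. ∎

*Theorem 14:* Consider (1) with the data (6), $n_x=n_u=4$, and a symmetric constraint polytope satisfying Assumption 1. Given $F,G$, it is undecidable whether $\sup_N\Delta_N<\infty$. Equivalently, it is undecidable which case of Theorem 9 holds.

*Proof:* From an instance of Lemma 13 we construct a program with $d=3$ that has a trapped state if and only if an infinite orbit exists.

*Construction.* The functions $h_i(w)=\|w\|^2-\|w-o_i\|^2$ are affine, and $h_i-h_j\ge2$ on $\mathcal U_i$ for $j\ne i$. Choose an integer $r\ge1$ such that

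$$
\|w\|_\infty\le r,\qquad\|T_i(w)\|_\infty\le r,\qquad|h_i(w)|\le r/2
$$

for all $i$ and $w\in\mathcal U_i$. For an affine function $v$, let $|v|_r$ be its maximum absolute value on $[-r,r]^2$. Choose integers $\Lambda,\bar h\ge1$ with $T_i([-r,r]^2)\subseteq[-\Lambda r,\Lambda r]^2$ and $|h_i|_r\le\bar h$ for all $i$. Then $|v\circ T_i|_r\le\Lambda|v|_r$. Put $\mu=r+2\bar h$ and take an integer $\gamma>\max\{20\mu,8\Lambda\bar h\}$.

With $\xi=(w,b)$ and $\mathcal D=[-r,r]^3$, define

$$
\begin{aligned}
\mathcal G_i&=\{(w,b)\mid w\in\mathcal U_i,\ |b-h_i(w)|\le r/\gamma\}\\
f_i(w,b)&=(T_i(w),\ \gamma(b-h_i(w)))\\
\mathcal E&=\{(w,b)\in\mathcal D\mid b-h_j(w)\ge1/2\text{ for all }j\}.
\end{aligned}
$$

Both $\mathcal G_i$ and $f_i(\mathcal G_i)$ lie in $\mathcal D$. On $\mathcal G_i$ we have

$$
b-h_i(w)\ge-1/2,\qquad b-h_j(w)\ge3/2\quad(j\ne i).\tag{9}
$$

In particular, the midpoint of two points from different guards belongs to $\mathcal E$.

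*An infinite orbit gives a trapped state.* Given such an orbit, define the affine functions

$$
v_k=h_{i_k}+\sum_{j\ge1}\gamma^{-j}\,h_{i_{k+j}}\circ T_{i_{k+j-1}}\circ\cdots\circ T_{i_k}.
$$

The series converges, and

$$
|v_k|_r\le2\bar h,\qquad|v_k-h_{i_k}|_r\le1/4,\qquad v_{k+1}\circ T_{i_k}=\gamma(v_k-h_{i_k}).\tag{10}
$$

Let $b_k=v_k(w_k)=\sum_{j\ge0}\gamma^{-j}h_{i_{k+j}}(w_{k+j})$. Then $|b_k|<r$ and $b_{k+1}=\gamma(b_k-h_{i_k}(w_k))$. Thus $(w_k,b_k)\in\mathcal G_{i_k}$, and $(1,w_k,b_k)$ is an infinite admissible trajectory from $p=(1,w_0,b_0)$.

Put $\phi_k(w,b)=b-v_k(w)$. By (9) and (10), Lemma 11 applies to $\phi_k,\phi_{k+1}$ and move $i_k$. Every admissible trajectory therefore satisfies

$$
\hat\phi_k(x_k)\le\gamma^k\hat\phi_0(x_0).\tag{11}
$$

Since $\hat\phi_0(p)=0$ and $\hat\phi_k(0)\ge\mu$, no admissible trajectory from $p$ reaches the origin. Hence $p$ is trapped.

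*Without infinite orbits no state is trapped.* Let $x_k=(\sigma_k,\xi_k)$ be an infinite admissible trajectory. If $|\sigma_k|<1$ for some $k$, then Lemma 12 and symmetry give $\tau(x_0)<\infty$. Otherwise we may assume $\sigma_0=1$. Transitions from $\sigma=1$ lie in $\mathcal R$ and have $\sigma^+\ge0$. Thus $\sigma_k=1$ for all $k$, and every transition is a convex combination of points of the sets $\Gamma_i$.

If each transition belonged to a single $\Gamma_i$, there would be an infinite orbit. So at some step $k$, two points from different sets $\Gamma_i$ both have weight at least $\lambda>0$. Their midpoint is $((1,\xi),(1,\xi^+))$ with $\xi\in\mathcal E$. Remove weight $\lambda$ from each of them and assign weight $2\lambda$ to $((1,\xi),(0,\xi^+))\in\Gamma_{\mathcal E}$. This shows that

$$
(x_k,(1-2\lambda,\xi_{k+1}))\in\mathcal C.
$$

Since $(1,\xi_{k+1})\in\mathcal A_\infty$, Lemma 12 gives $\tau(x_0)<\infty$. ∎

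*Remark 1:* No total computable function of the data can bound $\sup_N\Delta_N$ on all instances where it is finite. Given such a bound $\bar\Delta$, we could test, for successive $N$, whether $\mathcal X_N=\mathcal X_{N+1}$ or $\Delta_N>\bar\Delta$. Both tests are decidable by real quantifier elimination. Exactly one would eventually succeed, contradicting Theorem 14.

### B. Certification at a Single Initial State

The trapped state above encodes an entire infinite orbit and need not be rational. To treat a given rational state, we use certificates that end after finitely many steps.

*Theorem 15:* There are a fixed problem with the data (6), $n_x=n_u=9$ and a symmetric constraint polytope satisfying Assumption 1, and a computable sequence of rational states $p_j\in\mathcal A_\infty$, such that it is undecidable, given $j$, whether $p_j$ is trapped. Without terminal constraint, $\|y_N^\star(p_j)\|$ grows exponentially in $N$ if $p_j$ is trapped and is bounded otherwise.

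*Proof:* The last assertion follows from Theorem 6. For the first, fix a two-counter machine for which halting from counter values $(j,0)$ is undecidable [19, Ch. 14].

*Normal form.* Add a third counter and rewrite the machine using a halting label and two kinds of instructions:

1. *Assignments* increment a counter, decrement a counter known to be positive, or copy a counter into counter 3, and then go to a fixed label.
2. *Tests* go to a fixed label if counter 3 is zero. Otherwise they decrement counter 3 and go to a label that is again a test.

To implement an original zero test, copy the counter into counter 3 and test the copy. The nonzero branch enters a second test, which loops until the copy is exhausted, and then resumes the original nonzero branch. Number the labels $1,\ldots,s$.

*Construction.* Put $r=s^2$, $\mu=12r^2$, $\beta=16r$ and $\gamma=\beta^2>20\mu$. Use coordinates $\xi=(a_0,b_0,\ldots,a_3,b_3)$ in $\mathcal D=[-r,r]^8$. Encode label $q$ and counters $j_1,j_2,j_3$ by

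$$
(a_0,b_0)=(q,q^2),\qquad(a_i,b_i)=(\beta^{-j_i},\beta^{-2j_i}),\quad i=1,2,3.
$$

Let $\mathcal Q_q$ be the polytope where $(a_0,b_0)=(q,q^2)$ and the other six coordinates lie in $[0,1]$.

Each assignment gives one move and each test gives two. The map of a move resets $(a_0,b_0)$ to the code of the next label. An increment multiplies the entries of $(a_i,b_i)$ by $\beta^{-1}$ and $\beta^{-2}$, a decrement multiplies them by $\beta$ and $\beta^2$, and a copy copies both. The guard of a move at label $q$ is $\mathcal Q_q$, further restricted by:

- $a_i\le\beta^{-1}$ and $b_i\le\beta^{-2}$, if the move decrements counter $i$;
- $a_3=b_3=1$, if the move is the zero branch of a test.

Let $\mathcal E=\mathcal Q_{\rm halt}$. Let $p_j=(1,\xi)$, where $\xi$ encodes the initial label and the counters $(j,0,0)$. The encoded computation is admissible, and if it halts it can exit to the origin. Thus $p_j\in\mathcal A_\infty$, and halting implies $\tau(p_j)<\infty$.

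*Exactness.* We claim that every infinite admissible trajectory from $p_j$ follows the encoded computation until it halts. Suppose the trajectory has done so up to a nonhalting configuration with label $q$, and call the present state $x_0$. The affine function

$$
d_q(\xi)=b_0-2qa_0+q^2
$$

vanishes on $\mathcal Q_q$ and is at least $1$ on the polytopes of all other labels.

If $q$ is an assignment, apply Lemma 11 with $\phi=d_q$ and $\phi^+=0$. We have $\hat\phi(x_0)=0$ and $\hat\phi^+(x_1)\ge0$. Equality must hold in (8), so the correct move is taken.

If $q$ is a test and counter 3 has value $n$, the computation takes $n$ nonzero branches followed by one zero branch, at labels $q_0,\ldots,q_n$. Put $\eta_k=\beta^{k-n}$ and

$$
\phi_k(\xi)=b_3-2\eta_ka_3+\eta_k^2+2d_{q_k}(\xi)\quad(0\le k\le n),\qquad\phi_{n+1}=0.
$$

These functions are bounded in absolute value by $\mu$ on $\mathcal D$. On the guard of the $k$th intended move $e$, we have $\phi_{k+1}\circ f_e=\gamma\phi_k$. For $k<n$ this follows from $\eta_{k+1}=\beta\eta_k$, and for $k=n$ both sides vanish. Condition 2) of Lemma 11 follows from three cases:

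- At labels other than $q_k$, including the halting label, $\phi_k\ge\eta_k^2-2\eta_k+2\ge1$.
- For $k<n$, on the zero guard at $q_k$, $\phi_k=(1-\eta_k)^2\ge1/4$.
- For $k=n$, on the nonzero guard at $q_n$, $\phi_n\ge1-2/\beta\ge1/4$.

Therefore

$$
0\le\hat\phi_{n+1}(x_{n+1})\le\gamma\hat\phi_n(x_n)\le\cdots\le\gamma^{n+1}\hat\phi_0(x_0)=0.
$$

All these inequalities are equalities, so all $n+1$ intended moves are taken. The claim follows by induction.

If the machine does not halt, every infinite admissible trajectory from $p_j$ has $\sigma_k=1$ forever. Hence $p_j$ is trapped exactly when the machine does not halt on $(j,0)$. ∎

### C. Box Constraints and Invariant Sets

Coupling between state and input constraints is not essential.

*Corollary 16:* With the restrictions on dimension and the choice (6) removed, Theorems 14 and 15 hold for plants with $A^2=0$, identity weights $Q,R$, and constraints $\|x\|_\infty\le1$, $\|u\|_\infty\le1$. In Theorem 15 the plant is still fixed.

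*Proof:* Rescale (7) so that it lies in the unit cube. By symmetry, $\mathcal C=\{(x,u)\mid\|Fx+Gu\|_\infty\le1\}$. Consider the plant with state $(x,s)$ and dynamics

$$
x^+=u,\qquad s^+=Fx+Gu,
$$

under unit box constraints. Its state matrix squares to zero. For $\|s\|_\infty\le1$, its infinite admissible trajectories from $(p,s)$ correspond exactly to those of the original problem from $p$, and convergence to the origin is preserved in both directions. Thus $(p,s)$ is trapped if and only if $p$ is. Apply Theorems 6 and 9. ∎

*Corollary 17:* For $x^+=u$ under a symmetric rational polytopic constraint $(x,u)\in\mathcal C$ with $0\in\operatorname{int}\mathcal C$, the following are undecidable:

1. whether a given rational state can be steered to the origin, for a fixed $\mathcal C$ with $n_x=9$;
2. whether a given rational state belongs to $\mathcal A_\infty$, for a fixed $\mathcal C$ with $n_x=9$;
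3. whether $\mathcal A_N=\mathcal A_\infty$ for some $N$, given $\mathcal C$ with $n_x=4$.

*Proof:* Part 1) is contained in Theorem 15. For 2), repeat its construction with $\mathcal E=\emptyset$. Exactness is unaffected. A halting configuration now has no successor, because $d_{\rm halt}$ vanishes there and is positive on every guard. Hence $p_j\in\mathcal A_\infty$ exactly when the machine does not halt.

For 3), use the construction of Theorem 14. If there is no infinite orbit, Lemma 8 gives $\mathcal A_T=\mathcal A_\infty$. Otherwise fix $N$. Since $|b_k|<r$, the trajectory $(1,w_k,b_k-\gamma^k\epsilon)$ is admissible for $N$ steps when $\epsilon>0$ is small. By (11), every admissible trajectory from its initial state satisfies $-\mu\le\hat\phi_k(x_k)\le-\gamma^k\epsilon$, so none is infinite. Thus $\mathcal A_N\ne\mathcal A_\infty$. ∎

*Remark 2:* Part 2) also shows that termination of a single-path linear-constraint loop *from a given rational initial state* is undecidable. This holds over the reals and, since the encoded computation is rational, over the rationals. It does not settle termination from all initial states, nor the problem of [10], in which only the inputs are constrained.

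## VII. Examples

### A. Unstable Scalar Plant

Let $x^+=2x+u$, $Q=R=1$, $|u|\le1$ and $|x|\le\bar x$, with $\bar x>0$ rational. If $\bar x<1$, saturated deadbeat control steers every admissible state to zero, so $\Delta_N$ is eventually constant. If $\bar x\ge1$, the state $p=1$ is trapped.

For $\bar x>1$ and no terminal constraint, the optimal trajectory from $p=1$ is $x_k=1$, $u_k=-1$. Since $P=2+\sqrt5$, the costate recursion gives the multiplier of $-u_k\le1$ as

$$
y_k=(3+\sqrt5)\,2^{N-k-1}-2.
$$

### B. Ball and Plate

The model of [1, Sec. VII-A], with position $\pi\in[-0.2,0.01]$ and velocity $v\in[-0.1,0.1]$, can be written as

$$
\pi^+=\pi+\kappa_1v+\kappa_2v^+,\qquad|v^+-v|\le\eta,
$$

where $\kappa_2=0.0004/0.0701$, $\kappa_1=0.01-\kappa_2>0$ and $\eta=0.0701\cdot0.0524$.

Take a state in $\mathcal A_\infty$ with $v\ge0$; the other sign is analogous. Full braking, $v^+=v-\eta$, minimizes all future positions, so it respects the upper position bound. Apply it until $0\le v\le\eta$. The position does not decrease during this phase. If now $\pi\le0$, stop in one step. Otherwise brake fully once more and then stop. These final steps move the ball by at most $0.02\eta$ and are admissible. From rest, the ball can be moved slowly to the origin.

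No state is therefore trapped. In both certification scenarios of [1], the tightest UDB for this example is eventually constant.

## VIII. Conclusions and Future Work

For regulation problems satisfying Assumption 1, this paper has shown that the tightest UDB either stops changing or grows exponentially with the horizon. The same alternative determines whether cold-started GPAD has an accelerated feasibility rate uniformly in the horizon. It is undecidable which case occurs, although every individual problem is a strictly convex QP.

It remains to determine whether the question is decidable with two or three states, and to identify larger classes of plants for which trapped states can be excluded, as they can for the ball and plate.

## Appendix A

*Proof of Lemma 5:* The matrix $P$ is the unique positive definite solution of the Riccati equation. It is thus defined by polynomial conditions with rational coefficients, so its entries are algebraic, as are those of $K$ and $F_f$.

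Keep the states as variables in (1). At the optimizer $z^\star$, the vector $-\nabla V(z^\star)$ is a nonnegative combination of the active inequality normals and of the equality normals taken with both signs. By Carathéodory's theorem, linearly independent normals suffice. Their number is $s\le(N+1)(n_x+n_u)$, and the coefficients of the inequality normals form a dual solution.

Each normal has a bounded number of nonzero entries, drawn from a fixed finite set of algebraic numbers. After multiplication by a fixed positive integer, these entries are algebraic integers in a number field of some degree $D$. There is $L\ge1$, independent of $N$, that bounds the norm of each scaled normal under every embedding of this field in $\mathbb C$.

Choose a nonsingular $s\times s$ submatrix of the selected normals. By Hadamard's inequality, its determinant has modulus at most $L^s$ under every embedding. The product over all embeddings is a nonzero integer, so the determinant has modulus at least $L^{-s(D-1)}$. Cramer's rule bounds each coefficient by $CL^{sD}\|\nabla V(z^\star)\|$. Since $\|\nabla V(z^\star)\|\le C\sqrt{N+1}$, the claim follows. ∎

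*Proof of Lemma 8:* Any state with $\tau<\infty$ can be steered into $\operatorname{int}\mathcal X_f$ by continuing with $u=Kx$.

a) ⇒ b). Otherwise choose $p_T\in\mathcal A_T\setminus\mathcal X_T$ for each $T$. A subsequence converges to some $p\in\mathcal A_\infty$. By a), an admissible trajectory of some length $s\ge1$ leads from $p$ into $\operatorname{int}\mathcal X_f$. By Hoffman's bound [20], the solution set of a linear inequality system is Lipschitz in the right-hand side wherever it is nonempty. Hence every point of $\mathcal A_s$ sufficiently close to $p$ lies in $\mathcal X_s$. This includes some $p_T$ with $T\ge s$, a contradiction.

b) ⇒ c). Use $\mathcal X_T\subseteq\mathcal X_{T+1}\subseteq\mathcal A_\infty\subseteq\mathcal A_T$.

c) ⇒ a). Since $\mathcal X_{j+1}$ is the set of admissible predecessors of $\mathcal X_j$, condition c) gives $\{\tau<\infty\}=\mathcal X_T$. Suppose $p\in\mathcal A_\infty\setminus\mathcal X_T$, and let $\lambda\in[0,1)$ be maximal with $\lambda p\in\mathcal X_T$. Take an admissible trajectory from $\lambda p$ into $\operatorname{int}\mathcal X_f$, and combine it with a small positive weight of an admissible trajectory from $p$. The combination still ends in $\mathcal X_f$, contradicting the maximality of $\lambda$. ∎

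## Appendix B

*Proof of Lemma 13:* Consider a Turing machine with symbols $0,\ldots,m-1$ and nonnegative integer states, and put $\beta=2m$. Associate with $v\in[0,1]$ a symbol sequence $S(v)$ as follows. If $\beta v\in[2t,2t+1]$ for a symbol $t$, then $S(v)$ is $t$ followed by $S(\beta v-2t)$. Otherwise $S(v)$ consists of zeros. Every sequence $(t_i)_{i\ge1}$ is obtained from its canonical code $v=\sum_{i\ge1}2t_i\beta^{-i}$.

For $v_1,v_2\in[0,1]$, let

$$
w=(2t_-+v_1,\ 2\beta q+2t+v_2)
$$

represent the configuration with state $q$, scanned symbol $t$, the sequence $t_-S(v_1)$ to the left, and $S(v_2)$ to the right. Retain the unit squares whose pair $(q,t)$ has a transition. If that transition writes $t^+$ and enters $q^+$, define

$$
T(w)=\begin{cases}
\big(2t^++(2t_-+v_1)/\beta,\ \ 2\beta q^++\beta v_2\big)&\text{for a right move},\\
\big(\beta v_1,\ \ 2\beta q^++2t_-+(2t^++v_2)/\beta\big)&\text{for a left move}.
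\end{cases}
$$

This map is rational and affine on each square. It sends the canonical code of a configuration to that of its successor, so a nonhalting computation gives an infinite orbit. Conversely, whenever $w$ and $T(w)$ both lie in retained squares, the definition of $S$ shows that $T(w)$ represents the successor of the configuration represented by $w$. An infinite orbit therefore gives a nonhalting computation.

The lower left corners of the squares are distinct points of $(2\mathbb Z)^2$. Translating by $(-1/2,-1/2)$ and applying Hooper's theorem completes the proof. ∎
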